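# A short proof of Stein's convergence theorem for conjugate gradient methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Stein (Nonlinear Anal. 63 (2005) e2621–e2628). The theorem concerns conjugate gradient methods in a Banach space, with exact line searches and with directions bounded in norm by a fixed multiple of the metric gradient. The iterates lie in a closed convex set on which the functional is bounded below and its second differential is uniformly positive definite and bounded. One application of Cauchy's mean value theorem gives an exact formula for the decrease in each step, and the ordinary mean value theorem then gives convergence. The proof needs no step length estimate, trial step, Taylor expansion, Lipschitz estimate, or compactness argument.

*Keywords:* Conjugate gradient methods; Metric gradient; Exact line search; Cauchy's mean value theorem

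## 1. Introduction

In 1952, Hestenes and Stiefel [10] introduced conjugate gradients for quadratic problems. Versions for nonquadratic functions are due to Fletcher and Reeves [8], Daniel [5], and Polak and Ribière [11]. In 1968, Céa [2] gave a general account of descent methods, and in 1972, Golomb and Tapia [9] defined the metric gradient in a normed space. In 2005, Stein [12] used this gradient to formulate conjugate gradient methods in Banach spaces. His main result, [12, Theorem 5.1], is Theorem 5.1 below. For more recent work on worst-case rates in Euclidean space, see [6,7].

The statements in [12] are printed without proofs. The route they indicate passes through bounds on the step lengths, a sufficient decrease inequality, boundedness of a level set, and a Cauchy estimate. The main point is to show that the gradients tend to zero. The shortest earlier arguments for this that I know are the following two, both of which adapt from steepest descent to the present setting.

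1. Majorize the functional along the search line by Taylor's formula, choose a trial step that minimizes the majorant, and compare it with the exact step [1, Section 9.3]. Here the hypotheses hold only on a convex subset and the line search is local. One therefore also proves a lower bound on the exact step, to place the trial point between consecutive iterates.
2. Use Taylor's formula to show that differences of consecutive iterates tend to zero. Pass to differences of differentials by uniform continuity, and then to the gradients by the line search condition [3, Section 8.4]. Here the uniform continuity must first be derived from the bound on the quadratic form.

We replace these chains of estimates by one identity, Lemma 4.1. It comes from applying Cauchy's mean value theorem to $(\varphi')^2$ and $\varphi$, where $\varphi$ is the functional restricted to the search line.

The simplification lies in this step. The decrease inequality that follows from the identity is well known, and the concluding use of strong monotonicity is standard and appears in [12, Lemma 5.2]. For quadratic functionals the identity is the familiar decrease formula of [10]. Pairing $(\varphi')^2$ with $\varphi$ is the energy argument of elementary mechanics, and the resulting bound is of Landau–Glaeser type (see [4]). No novelty is claimed for it as a fact of calculus.

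As in [12], $\mathrm dF(x)$ and $\mathrm d^2F(x)$ denote the first and second Fréchet differentials of $F$ at $x$. A metric gradient $\nabla F(x)$ is a vector of length $\|\mathrm dF(x)\|$ at which $\mathrm dF(x)$ is largest among vectors of that length. That is,

$$\|\nabla F(x)\|=\|\mathrm dF(x)\|,\qquad \mathrm dF(x)(\nabla F(x))=\|\nabla F(x)\|^2. \tag{1}$$

## 2. Conjugate gradient algorithms in Banach spaces

Write $g_n=\nabla F(x_n)$. Starting from $x_0$ and $p_0=-g_0$, the algorithms compute

$$x_{n+1}=x_n+a_np_n,\qquad p_{n+1}=-g_{n+1}+b_np_n, \tag{2}$$

where $a_n$ is the first positive local minimizer of $t\mapsto F(x_n+tp_n)$. They stop if a gradient vanishes. Three choices of $b_n$ are listed in [12].

1. Polak–Ribière: $b_n=(\mathrm dF(x_{n+1})-\mathrm dF(x_n))(g_{n+1})/\|g_n\|^2$.
2. Daniel: $b_n=\mathrm d^2F(x_{n+1})(p_n,g_{n+1})/\mathrm d^2F(x_{n+1})(p_n,p_n)$.
3. Fletcher–Reeves: $b_n=\|g_{n+1}\|^2/\|g_n\|^2$.

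In Sections 3–5 the $b_n$ may be any real numbers.

## 3. Assumptions

Let $C$ be a closed convex subset of a real Banach space $X$. Let the real functional $F$ be defined on a neighborhood of $C$, twice Fréchet differentiable at each point of $C$, and bounded below on $C$. Suppose that for some positive constants $m$ and $M$,

$$m\|h\|^2\leqslant \mathrm d^2F(x)(h,h)\leqslant M\|h\|^2\qquad (x\in C,\ h\in X). \tag{3}$$

Suppose also that (2) generates an infinite sequence $\{x_n\}$ in $C$, with $g_n\neq0$ and $p_n\neq0$ for all $n$.

These assumptions come from [12, Sections 1 and 3]. Closedness of $C$ is stated in the first of those sections. We read the other as placing the whole sequence in $C$, and not only $x_0$. Example 6.2 shows that the theorem is false if either requirement is dropped.

In [12], $X$ is also reflexive and strictly convex, which makes the metric gradient exist and be unique. We need only that each $g_n$ satisfies (1). Continuity of $x\mapsto \mathrm d^2F(x)$ is not assumed.

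## 4. Preliminaries

The assumptions of Section 3 are in force. We use Cauchy's mean value theorem in its usual form: if $u$ and $v$ are real differentiable functions on $[0,a]$ and $v'\neq0$ on $(0,a)$, then $v(0)\neq v(a)$ and

$$\frac{u(0)-u(a)}{v(0)-v(a)}=\frac{u'(\tau)}{v'(\tau)}\qquad\text{for some }\tau\in(0,a).$$

**Lemma 4.1.** *For each $n$ there is a point $z_n\in C$ such that*

$$F(x_n)-F(x_{n+1})=\frac{\|g_n\|^4}{2\,\mathrm d^2F(z_n)(p_n,p_n)}.$$

**Proof.** For every $n$ we have

$$\mathrm dF(x_{n+1})(p_n)=0,\qquad \mathrm dF(x_n)(p_n)=-\|g_n\|^2. \tag{4}$$

The first equation holds because $a_n$ is a local minimizer. The second follows from (1), since $p_0=-g_0$ and, for $n\geqslant1$, $\mathrm dF(x_n)$ annihilates the term $b_{n-1}p_{n-1}$ of $p_n$.

Put $\varphi(t)=F(x_n+tp_n)$ for $0\leqslant t\leqslant a_n$. This segment lies in $C$, so $\varphi''>0$ by (3). Since $\varphi'(a_n)=0$, we have $\varphi'<0$ on $(0,a_n)$. Cauchy's theorem with $u=(\varphi')^2$ and $v=\varphi$ gives

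$$\frac{\|g_n\|^4}{F(x_n)-F(x_{n+1})}=\frac{\varphi'(0)^2-\varphi'(a_n)^2}{\varphi(0)-\varphi(a_n)}=\frac{2\varphi'(\tau)\varphi''(\tau)}{\varphi'(\tau)}=2\varphi''(\tau).$$

Take $z_n=x_n+\tau p_n$. $\square$

**Lemma 4.2.** *If $x,y\in C$, then $(\mathrm dF(y)-\mathrm dF(x))(y-x)\geqslant m\|y-x\|^2$.*

**Proof.** Put $h=y-x$. By the mean value theorem for $t\mapsto \mathrm dF(x+th)(h)$ on $[0,1]$, the left side equals $\mathrm d^2F(z)(h,h)$ for some $z\in C$. Now use (3). $\square$

## 5. Convergence of conjugate gradient algorithms

**Theorem 5.1.** *Under the assumptions of Section 3, suppose that there is a constant $B$ with*

$$\|p_n\|\leqslant B\|\nabla F(x_n)\|\qquad\text{for all }n. \tag{5}$$

*Then* (i) $\mathrm dF(x_n)\to0$, (ii) $p_n\to0$, (iii) *$x_n$ converges in norm to some $x^*\in C$*, (iv) $F(x_n)\to F(x^*)$, (v) $\mathrm dF(x_n)\to\mathrm dF(x^*)$, *and* (vi) $\mathrm dF(x^*)=0$.

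*Moreover, $x^*$ is the strict global minimizer and the only local minimizer of $F$ on $C$. In particular, if $x^*$ is interior to $C$, it is the unique local minimizer of $F$ in the interior of $C$.*

**Proof.** By Lemma 4.1, (3) and (5),

$$F(x_n)-F(x_{n+1})\geqslant\frac{\|g_n\|^2}{2MB^2}.$$

Thus $F(x_n)$ decreases. It is bounded below, so the left side tends to zero, and hence $g_n\to0$. By (1) and (5), this gives (i) and (ii).

Lemma 4.2 gives $m\|x_k-x_n\|\leqslant\|g_k\|+\|g_n\|$. So $\{x_n\}$ is a Cauchy sequence in the closed set $C$, which proves (iii). Both $F$ and $\mathrm dF$ are differentiable, hence continuous, at $x^*$. This gives (iv) and (v), and (vi) follows from (i) and (v).

Finally, let $y=x^*+h\in C$ with $h\neq0$. By (vi) and Lemma 4.2,

$$\frac{\mathrm d}{\mathrm dt}F(x^*+th)\geqslant mt\|h\|^2>0\qquad(0<t\leqslant1).$$

So $F$ increases strictly along the segment from $x^*$ to $y$. Hence $F(x^*)<F(y)$, and $y$ is not a local minimizer. $\square$

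## 6. Examples

The following examples illustrate the hypotheses. They are not used in the proof above.

**Example 6.1.** Under the assumptions of Section 3, the Polak–Ribière and Daniel algorithms satisfy (5) with $B=\sqrt{M/m}$. Bounds of this kind go back to [5,11], as does the idea of expressing $b_n$ through the second differential. See also [12, Lemmas 4.4 and 4.5] and, for the Euclidean case, [6].

For both algorithms there is a point $z\in C$ such that the symmetric form $Q=\mathrm d^2F(z)$ satisfies

$$b_n=\frac{Q(p_n,g_{n+1})}{Q(p_n,p_n)}.$$

For Daniel's algorithm, take $z=x_{n+1}$. For the Polak–Ribière algorithm, apply Cauchy's theorem on $[0,a_n]$ to

$$u(t)=\mathrm dF(x_n+tp_n)(g_{n+1}),\qquad v(t)=\mathrm dF(x_n+tp_n)(p_n),$$

noting that $v'>0$ by (3) and $v(a_n)-v(0)=\|g_n\|^2$ by (4). In either case, (2) and (3) give

$$m\|p_{n+1}\|^2\leqslant Q(p_{n+1},p_{n+1})=Q(g_{n+1},g_{n+1})-b_n^2\,Q(p_n,p_n)\leqslant M\|g_{n+1}\|^2.$$

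Since $\|p_0\|=\|g_0\|$, (5) follows. For the Fletcher–Reeves algorithm, (5) remains a hypothesis, as it does in [12].

**Example 6.2.** Let $X=L^2(1,2)$ and $F(x)=\frac12\int_1^2 s\,x(s)^2\,\mathrm ds$. Then (3) holds on all of $X$ with $m=1$ and $M=2$. We have $\nabla F(x)(s)=s\,x(s)$, so $0$ is the only critical point.

Run Daniel's algorithm from $x_0=1$. By induction, $x_n$ is a polynomial with constant term $1$, and $g_n$ and $p_n$ are polynomials with constant term $0$. At each stage $g_n\neq0$, so $\mathrm dF(x_n)(p_n)<0$ by (4), and the next step $a_n>0$ exists. The algorithm therefore never stops, and (5) holds by Example 6.1 with $C=X$.

The closed ball of radius $1/2$ about $x_0$ contains no critical point. Thus Theorem 5.1 fails if only $x_0$ is required to lie in $C$. The polynomials with constant term $1$ form a convex set that contains all the iterates but no critical point. Thus closedness of $C$ cannot be dropped either.

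**Remark.** The iterates lie in $C$ automatically if $F$ is differentiable on $X$ and $C$ contains $\{x:F(x)\leqslant F(x_0)\}$. Indeed, (4) uses only differentiability, and it shows that the minimum of $F(x_n+tp_n)$ on $[0,a_n]$ is not attained at $0$. By the choice of $a_n$, it is not attained in $(0,a_n)$ either. Hence $F(x_{n+1})<F(x_n)$ for every $n$.
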